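# Short Proofs of the Approximability Bounds for Multi-agent Submodular Covering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Goel, Karande, Tripathi and Wang gave approximation algorithms and value oracle lower bounds for Vertex Cover, Shortest Path, Perfect Matching and Spanning Tree with monotone submodular costs. We give shorter proofs of these bounds, for one agent and for many. The largest simplification concerns Shortest Path in simple $n$-vertex graphs. Threshold rounding and one inequality about distances replace both the sparse–dense decomposition and the ellipsoidal approximation of the costs, and give ratio $\lceil n^{2/3}\rceil+1$ for any number of agents. The same rounding gives both Vertex Cover algorithms. One instance gives both Vertex Cover lower bounds, and one count of permutations gives the other three.

## 1. INTRODUCTION

An instance consists of a finite set $X$, a family of feasible subsets of $X$, and $k$ agents. Agent $i$ has a normalized monotone submodular cost function $f_i$, that is,

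$$f_i(\emptyset)=0,\qquad f_i(S)\le f_i(S\cup T),\qquad f_i(S\cup T)+f_i(S\cap T)\le f_i(S)+f_i(T).$$

A *query* returns one value $f_i(S)$. A *solution* is a partition $S_1,\dots,S_k$ of a feasible set, and its cost is $\sum_i f_i(S_i)$. We write $\mathrm{OPT}$ for the least cost.

Goel, Karande, Tripathi and Wang [5] studied four such problems. In each, $G=(V,E)$ is a simple undirected graph with $n\ge2$ vertices that has a feasible set.

- **Vertex Cover:** $X=V$, and a set is feasible if it meets every edge.
- **Shortest Path:** $X=E$, and the feasible sets are the paths between given vertices $s\ne t$.
- **Perfect Matching:** $X=E$, and the feasible sets are the perfect matchings.
- **Spanning Tree:** $X=E$, and the feasible sets are the spanning trees.

Their main result is a table of upper and lower bounds for these problems. We prove it in the following form.

**Table I. RESULTS**

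| Problem | Hard ratio | Queries it requires | Achievable ratio |
|---|---|---|---|
| Vertex Cover, one agent | $2-\epsilon$ | $\exp(\Omega(n))$ | $2$ |
| Vertex Cover, many agents | $\frac14\log_2 n$ | $\exp(\Omega(\sqrt n/\log^5 n))$ | $2\ln n$ |
| Shortest Path | $n^{2/3-\epsilon}$ | $\exp(\Omega(n^\epsilon\log n))$ | $\lceil n^{2/3}\rceil+1$ |
| Perfect Matching | $n^{1-\epsilon}$ | $\exp(\Omega(n^\epsilon\log n))$ | $n/2$ |
| Spanning Tree | $n^{1-\epsilon}$ | $\exp(\Omega(n^\epsilon\log n))$ | $n-1$ |

### 1.1. Motivation

The most involved argument in [5] is the path algorithm. It splits the graph into sparse and dense parts, approximates the cost on the sparse part by the theorem of Goemans, Harvey, Iwata and Mirrokni [6], finds a path, and shortens that path inside the dense parts. On $N$ elements, the theorem of [6] has factor $O(\sqrt N\log N)$ for general monotone submodular functions, so this route also loses a logarithmic factor. The extension to several agents is only outlined in [5].

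The lower bounds in [5] use a different device for each problem: linear algebra over $GF(2)$, a parity split of the edges, and estimates for matchings and connectivity in random graphs. Our aim is to do without all of these.

### 1.2. Our Results

We take oracle values to be rational, and measure time in terms of $n$, $k$ and their bit length. A randomized algorithm *has ratio $\alpha$* if on every instance it returns a solution of cost at most $\alpha\,\mathrm{OPT}$ with probability at least $1/2$.

**Theorem 1.1.** *Consider simple graphs and normalized monotone submodular costs, and fix $0<\epsilon<2/3$. For each row of Table I:*

1. *For all large $n$ (even, for Perfect Matching), every randomized algorithm with the hard ratio needs the stated number of queries in the worst case.*
2. *A deterministic polynomial-time algorithm attains the achievable ratio.*

*In the last three rows, the lower bounds hold for one agent and the algorithms allow any number of agents.*

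The table in [5] writes the last three lower bounds as $\Omega(n^{2/3})$ and $\Omega(n)$. These entries abbreviate Theorems 4.1, 5.1 and 6.1 of that paper, which have an arbitrarily small loss in the exponent, as ours do.

We use the classical algorithms for minimum cuts, shortest paths, matchings and spanning trees with linear costs. Beyond these, we need only the three textbook facts stated in Section 2.

### 1.3. Related Work

The truncated cost functions and the indistinguishability argument of Lemma 2.1 come from [4], [6], [15], and are also used in [5] and [10]. From [5] we keep the pruning by a guessed agent–element pair, the use of matchings and layered graphs as hard instances, and the already short algorithms for Perfect Matching and Spanning Tree. The set system in Section 3 is a folklore integrality gap example for set cover.

Iwata and Nagano [9] rounded the Lovász extension for single agent Vertex Cover, and Iyer, Jegelka and Bilmes [11] did so for other constraints, including paths. The multi-agent relaxation is due to Chekuri and Ene [1] and to Santiago and Shepherd [13]. The latter transfer any single agent rounding to many agents at a loss of $O(\min\{k,\log^2|X|\})$. Our rounding is an instance of the standard method of scaling, sampling and repairing; see Srinivasan [14].

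Lemma 4.1 is a continuous version of the layering argument of Even and Tarjan [3]. A two-stage method with the exponent $2/3$ is also known for label $s$–$t$ cut; see [16]. We have not found Lemma 4.1, or its use for submodular paths, in earlier work.

## 2. PRELIMINARIES: LOWER BOUNDS AND ROUNDING

The *Lovász extension* of a cost function $f$ is

$$\hat f(y)=\int_0^1 f(\{e:y_e\ge\theta\})\,d\theta,\qquad y\in[0,1]^X .$$

We use the following facts.

- **(F1)** [2], [12]. The value $\hat f(y)$ is the maximum, over orderings $e_1,e_2,\dots$ of $X$, of $\sum_r y_{e_r}\big(f(\{e_1,\dots,e_r\})-f(\{e_1,\dots,e_{r-1}\})\big)$. Sorting $y$ in nonincreasing order attains the maximum.
- **(F2)** [7]. Suppose the constraints of a linear program have polynomial bit length and can be separated in polynomial time. Then it can be solved exactly, or found infeasible, in polynomial time.
- **(F3)** [8]. A sum of at most $a$ independent $\{0,1\}$ variables exceeds its mean by more than $u>0$ with probability at most $\exp(-2u^2/a)$.

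### 2.1. Information Theoretic Lower Bounds

Fix a positive integer $a$ and a rational $b>0$. For each agent, fix a set $Y_i\subseteq X$ and a nonnegative linear function $c_i$. Let $R_i\subseteq Y_i$ be random sets with any joint distribution. Put

$$
\begin{aligned}
g_i(S)&=c_i(S)+\min\{a,\ |S\cap Y_i|\},\\
f_i(S)&=c_i(S)+\min\big\{a,\ |S\cap (Y_i\setminus R_i)|+\min\{b,|S\cap R_i|\}\big\}.
\end{aligned}
$$

These are valid cost functions, because sums and truncations at a positive constant preserve normalized monotone submodularity.

**Lemma 2.1.** *Suppose that every solution costs at least $L$ under $(g_i)$. Suppose also that $\Pr[|T\cap R_i|>b]\le p$ for all $i$ and all $T\subseteq Y_i$ with $|T|\le a$. Then an algorithm making at most $q$ queries to $(f_i)$ finds a solution of cost below $L$ with probability at most $(q+k)p$.*

*Proof:* Given $i$ and $S$, fix $T\subseteq S\cap Y_i$ of size $\min\{a,|S\cap Y_i|\}$. If $|T\cap R_i|\le b$, monotonicity of the second term of $f_i$ gives $f_i(S)\ge c_i(S)+|T|=g_i(S)$. Since $f_i\le g_i$ always, $\Pr[f_i(S)\ne g_i(S)]\le p$.

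Fix the algorithm's coins and run it on $(g_i)$. Its queries and its $k$ output sets do not depend on the $R_i$. With probability at least $1-(q+k)p$, the two families of costs agree on all of them. The run on $(f_i)$ is then identical, and any solution it returns costs at least $L$. ∎

One special case covers all three problems on edges. An *$m$-grid* is a set $Y=\{x_{rj}:1\le r,j\le m\}$ of $m^2$ elements of $X$ such that:

- every feasible set meets every row of $Y$;
- for every permutation $\pi$, some feasible set meets $Y$ in exactly $\{x_{r,\pi(r)}:1\le r\le m\}$.

**Lemma 2.2.** *If there is an $m$-grid, then ratio $\alpha\ge1$ requires at least $\frac12\lfloor m/(2\alpha)\rfloor!-1$ queries, even for one agent.*

*Proof:* Let $b=\lfloor m/(2\alpha)\rfloor$, and assume $b\ge1$, as otherwise there is nothing to prove. Take $k=1$, $Y_1=Y$, $c_1=0$ and $a=L=m$. Let $R_1$ consist of the cells of a uniformly random permutation. Then $\mathrm{OPT}\le b$, so $\alpha\,\mathrm{OPT}<L$.

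Any $b$ given cells all lie in $R_1$ with probability at most $(m-b)!/m!$. Hence Lemma 2.1 applies with

$$p=\binom mb\frac{(m-b)!}{m!}=\frac1{b!},$$

and gives $(q+1)/b!\ge1/2$. ∎

### 2.2. Rounding

Let $\mathcal B$ be the family of edges for Vertex Cover, and the family of $s$–$t$ cuts for Shortest Path. Every feasible set meets every member of $\mathcal B$. We may assume that $G$ has an edge, so feasible sets are nonempty. Write $w_e=\min_i f_i(\{e\})$.

The algorithm has one *phase* for each agent $j$ and element $e^*$. In that phase, put $W=f_j(\{e^*\})$ and $X'=\{e:w_e\le W\}$, and solve

$$
\begin{aligned}
\min\ &\sum_i\hat f_i(y_i)\quad\text{over } y_1,\dots,y_k\in[0,1]^X &&\text{(LP)}\\
\text{s.t. }&\sum_{e\in B}\sum_i y_{ie}\ge1\quad\text{for all }B\in\mathcal B,\\
&y_{je^*}=1,\qquad y_{ie}=0\quad\text{for all } i \text{ and all }e\notin X'.
\end{aligned}
$$

By (F1), one extra variable per agent turns this into a linear program. Its constraints are separated by sorting and by an edge scan or a minimum cut computation, so (F2) applies. Infeasible phases are skipped.

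Given an integer $\lambda\ge1$, define the *length* of an element by

$$\ell_e=\prod_i\max\{0,\,1-\lambda y_{ie}\}\ \le\ \exp\Big(-\lambda\sum_i y_{ie}\Big).\tag{1}$$

**Lemma 2.3.** *Suppose that in each feasible phase we can find, in deterministic polynomial time, a feasible set $P\subseteq X'$ with $\sum_{e\in P}\ell_e\le\lambda-1$. Then ratio $\lambda$ is attainable in deterministic polynomial time.*

*Proof:* Draw independent uniform thresholds $\theta_i\in(0,1/\lambda]$ and let $A_i=\{e:y_{ie}\ge\theta_i\}$. Give each $e\in P$ to an agent with $e\in A_i$ if there is one, and otherwise to an agent attaining $w_e$. By monotonicity and subadditivity, the cost is at most

$$\Phi=\sum_i f_i(A_i)+W\,\Big|P\setminus\bigcup_i A_i\Big|.$$

For every agent,

$$\mathbb E f_i(A_i)=\lambda\int_0^{1/\lambda}f_i(\{e:y_{ie}\ge\theta\})\,d\theta\le\lambda\hat f_i(y_i).$$

For agent $j$ this inequality has slack at least $(\lambda-1)W$, since $y_{je^*}=1$ makes the integrand at least $W$ on $(1/\lambda,1]$. An element $e$ lies in no $A_i$ with probability exactly $\ell_e$, so the slack pays for the second term of $\Phi$. Thus $\mathbb E\Phi\le\lambda\sum_i\hat f_i(y_i)$.

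To derandomize, fix $A_1,\dots,A_k$ in turn, each time minimizing the conditional expectation of $\Phi$. Each $A_i$ has at most $|X|+1$ possible values. The conditional expectations are computed from the same integrals and products, taken over the agents not yet fixed.

Return the cheapest solution over all phases. To bound its cost, take an optimal solution, and let $(j,e^*)$ maximize $f_j(\{e^*\})$ among the pairs in which $e^*$ is assigned to $j$. In that phase, the indicator vectors of the optimal solution are feasible for (LP) and have value $\mathrm{OPT}$. ∎

## 3. VERTEX COVER

Both lower bounds come from one instance.

**Lemma 3.1.** *Let $h,a$ be positive integers, let $\delta>0$ be rational, and let $n\ge ha4^h$. For Vertex Cover with $n$ vertices and $k=2h-1$ agents, any ratio below*

$$\frac{2h^2}{(1+\delta)(2h-1)}$$

*requires at least $\frac12\exp\big(\delta^2a/(2h^2)\big)-k$ queries.*

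*Proof:* The graph is a matching with $ha$ edges of *type* $H$ for each set $H$ of $h$ agents. It has $2ha\binom{2h-1}{h}\le n$ vertices, and we pad it with isolated ones. Let $Y_i$ consist of the endpoints of the edges whose type contains $i$, and let $c_i(S)=|S\setminus Y_i|$.

Under $(g_i)$, every solution costs at least $L=ha$. This is clear if $h$ agents each pay at least $a$. Otherwise there is a set $H$ of $h$ agents who each pay less than $a$, and who therefore pay one unit per vertex. Every other agent pays one unit, through $c_i$, for each endpoint of type $H$ that she takes. A cover contains at least $ha$ such endpoints.

Now, independently for each edge, choose a uniform endpoint and a uniform agent $i$ in its type, and put that endpoint in $R_i$. Set $b=(1+\delta)a/(2h)$. The $R_i$ form a solution, so $\mathrm{OPT}\le kb$ under $(f_i)$. The ratio in the statement is $L/(kb)$.

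If $T\subseteq Y_i$ and $|T|\le a$, then $|T\cap R_i|$ is a sum of independent indicators, one for each edge meeting $T$. Its mean is $|T|/(2h)\le a/(2h)$. By (F3), Lemma 2.1 applies with $p=\exp(-\delta^2a/(2h^2))$. ∎

Both algorithms apply Lemma 2.3 to the set

$$P=\Big\{v:\sum_i y_{iv}\ge\tfrac12\Big\}.$$

By the constraints of (LP), this is a vertex cover contained in $X'$.

### 3.1. Single Agent Case

**Theorem 3.1.** *For one agent and fixed $0<\epsilon<1$, ratio $2-\epsilon$ requires $\exp(\Omega(n))$ queries. Ratio $2$ is attainable in deterministic polynomial time.*

*Proof:* For the lower bound, use Lemma 3.1 with $h=1$, $a=\lfloor n/4\rfloor$ and a fixed $\delta\le\epsilon/2$, so that $2/(1+\delta)>2-\epsilon$. For the algorithm, take $\lambda=2$. Then $\ell_v=0$ for every $v\in P$. ∎

### 3.2. Multi-agent Case

**Theorem 3.2.** *Ratio $\frac14\log_2n$ requires $\exp(\Omega(\sqrt n/\log^5n))$ queries, already with $O(\log n)$ agents. For any number of agents, ratio $2\ln n$ is attainable in deterministic polynomial time.*

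*Proof:* In Lemma 3.1, take $h=\lceil\frac14\log_2n\rceil$, $\delta=1/(2h)$ and $a=\lfloor n/(h4^h)\rfloor=\Omega(\sqrt n/\log n)$. The ratio there is $4h^3/(4h^2-1)>h$, and the exponent is $a/(8h^4)$.

For the algorithm, solve the cases $n\le4$ by enumeration. Otherwise take $\lambda=\lfloor2\ln n\rfloor\ge3$. By (1),

$$\sum_{v\in P}\ell_v\le n\exp(-\lambda/2)\le\exp(1/2)<2\le\lambda-1. \qquad\blacksquare$$

## 4. SHORTEST PATH

We prove the lower bound for one agent, and then give an algorithm for any number of agents.

### 4.1. Single Agent Case

**Theorem 4.1.** *For one agent and fixed $0<\epsilon<2/3$, ratio $n^{2/3-\epsilon}$ requires $\exp(\Omega(n^\epsilon\log n))$ queries.*

*Proof:* Let $h$ be the largest integer with $2h^3+2\le n$, and let $m=h^2=\Theta(n^{2/3})$. Take $m$ disjoint copies of $K_{h,h}$, the $r$th having sides $U_r$ and $V_r$. Add all edges between $s$ and $U_1$, between each $V_r$ and $U_{r+1}$, and between $V_m$ and $t$. Attach any spare vertices to $s$ as leaves.

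Let row $r$ consist of the $m$ edges of the $r$th copy. Each row is an $s$–$t$ cut. Any choice of one edge per row extends, through the added edges, to an $s$–$t$ path. The rows thus form an $m$-grid, and Lemma 2.2 applies with $m/(2\alpha)=\Theta(n^\epsilon)$. ∎

### 4.2. Multi-agent Case

The algorithm takes a shortest path for the lengths (1). Its analysis rests on the following inequality.

**Lemma 4.1.** *Let $\lambda>0$, and let a simple graph on $n$ vertices have edge lengths $\ell_e\in[0,1]$. If $\prod_{e\in B}\ell_e\le\exp(-\lambda)$ for every $s$–$t$ cut $B$, then the distance from $s$ to $t$ is at most $n/\sqrt\lambda$.*

*Proof:* No $s$–$t$ cut is empty, so $t$ is reachable from $s$. Discard the unreachable vertices, and let $d(v)$ be the distance from $s$ to $v$. Put $\varphi(z)=\sqrt{\ln(1/|z|)}$ for $0<|z|\le1$, and $\varphi(z)=0$ elsewhere. Since $\int_0^1\ln(1/z)\,dz=1$, Cauchy–Schwarz gives $\int_{\mathbb R}\varphi\le2$.

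Take $r\in(0,d(t))$ that is not a value of $d$. The edges $uv$ with $d(u)<r<d(v)$ form an $s$–$t$ cut. For each of them, both $r-d(u)$ and $d(v)-r$ lie in $(0,\ell_{uv}]$, so

$$\ln(1/\ell_{uv})\le\varphi(r-d(u))\,\varphi(r-d(v)).$$

Sum over the cut. Each pair $u,v$ occurs at most once, so

$$\lambda\le\Big(\sum_{u:\,d(u)<r}\varphi(r-d(u))\Big)\Big(\sum_{v:\,d(v)>r}\varphi(r-d(v))\Big)\le\Big(\frac12\sum_v\varphi(r-d(v))\Big)^2 .$$

Taking square roots and integrating over $r\in(0,d(t))$ gives $\sqrt\lambda\,d(t)\le\frac n2\int_{\mathbb R}\varphi\le n$. ∎

**Theorem 4.2.** *For Shortest Path in simple graphs, with any number of agents, ratio $\lceil n^{2/3}\rceil+1$ is attainable in deterministic polynomial time.*

*Proof:* Let $\lambda=\lceil n^{2/3}\rceil+1$. In a feasible phase, (1) and the constraints of (LP) show that the graph $(V,X')$ satisfies the hypothesis of Lemma 4.1. Its shortest $s$–$t$ path $P$ therefore has length at most $n/\sqrt\lambda\le n^{2/3}\le\lambda-1$. Apply Lemma 2.3. ∎

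## 5. PERFECT MATCHING

**Theorem 5.1.** *For one agent, even $n$ and fixed $0<\epsilon<1$, ratio $n^{1-\epsilon}$ requires $\exp(\Omega(n^\epsilon\log n))$ queries, even in bipartite graphs. For any number of agents, ratio $n/2$ is attainable in deterministic polynomial time.*

*Proof:* With $m=n/2$, the edges of $K_{m,m}$ form an $m$-grid. Apply Lemma 2.2.

The algorithm is that of [5]. Find a feasible set $P$ of least weight $w(P)=\sum_{e\in P}w_e$, and give each edge to an agent attaining $w_e$. Let $P^*$ be the set used by an optimal solution. Monotonicity gives $w_e\le\mathrm{OPT}$ for $e\in P^*$. By subadditivity, our cost is at most

$$w(P)\le w(P^*)\le|P^*|\cdot\mathrm{OPT},\tag{2}$$

and $|P^*|=n/2$. ∎

## 6. SPANNING TREE

**Theorem 6.1.** *For one agent and fixed $0<\epsilon<1$, ratio $n^{1-\epsilon}$ requires $\exp(\Omega(n^\epsilon\log n))$ queries. For any number of agents, ratio $n-1$ is attainable in deterministic polynomial time.*

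*Proof:* Let $m=\lfloor n/2\rfloor$. Take $K_{m,m}$ and add a path through its right side, extended to one new vertex if $n$ is odd. Let the rows be the stars of the left vertices. Every spanning tree meets each row, and the added path together with any perfect matching of $K_{m,m}$ is a spanning tree. This is an $m$-grid, so Lemma 2.2 applies.

The upper bound is (2), with $|P^*|=n-1$. ∎

Theorems 3.1, 3.2, 4.1, 4.2, 5.1 and 6.1 together prove Theorem 1.1.

## 7. DISCUSSION

The restriction to simple graphs in Theorem 4.2 is implicit in the diameter bound of [5], and it is necessary. A chain of $n-1$ bundles, each of $n-1$ parallel edges, is an $(n-1)$-grid. In multigraphs, ratio $n^{1-\epsilon}$ is therefore already hard.

Lemma 2.2 also applies to ratios closer to the upper bounds. Since $b!$ is superpolynomial in $n$ when $b=\Omega(\log n)$, polynomially many queries cannot give ratio $O(n^{2/3}/\log n)$ for paths, or $O(n/\log n)$ for matchings and trees. The three algorithms are thus optimal to within a logarithmic factor.

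## REFERENCES

[1] C. Chekuri and A. Ene. Submodular cost allocation problem and applications. In *ICALP*, 2011. arXiv:1105.2040.

[2] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87, 1970.

[3] S. Even and R. E. Tarjan. Network flow and testing graph connectivity. *SIAM J. Comput.*, 4(4):507–518, 1975.

[4] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. In *FOCS*, pages 461–471, 2007.

[5] G. Goel, C. Karande, P. Tripathi, and L. Wang. Approximability of combinatorial problems with multi-agent submodular cost functions. In *FOCS*, 2009.

[6] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. S. Mirrokni. Approximating submodular functions everywhere. In *SODA*, pages 535–544, 2009.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

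[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[9] S. Iwata and K. Nagano. Submodular function minimization under covering constraints. In *FOCS*, 2009.

[10] R. Iyer, S. Jegelka, and J. Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. In *NIPS*, 2013. arXiv:1311.2110.

[11] R. Iyer, S. Jegelka, and J. Bilmes. Monotone closure of relaxed constraints in submodular optimization: Connections between minimization and maximization. In *UAI*, 2014.

[12] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257, 1983.

[13] R. Santiago and F. B. Shepherd. Multi-agent submodular optimization. In *APPROX*, 2018. arXiv:1803.03767.

[14] A. Srinivasan. New approaches to covering and packing problems. In *SODA*, 2001.

[15] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. In *FOCS*, pages 697–706, 2008. arXiv:0805.1071.

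[16] P. Zhang. Approximating the weighted minimum label $s$-$t$ cut problem. arXiv:2011.06204, 2020.
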